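# Optimal adversarial bandit algorithms are minimax optimal for discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kash, Reyzin and Yu reduced reinforcement learning in discounted MDPs to adversarial bandits, assuming uniform ergodicity, fast mixing and a slowly changing bandit algorithm. We remove all three assumptions and reach the minimax rate. Our reduction never observes an action. In every finite MDP, it turns any bandit algorithm with $\tilde O(\sqrt{An})$ expected regret over $n$ rounds into a learner with expected regret $\tilde O(\sqrt{SAT}/(1-\gamma)^{3/2})$, plus a term polylogarithmic in $T$. Even a bandit algorithm with regret $n^{0.99}$ yields $\tilde O(\sqrt T)$. In exchange, the feedback is computed from shared state values. Without ergodicity, some sharing is necessary.

## 1 Introduction

Each state of a Markov decision process (MDP) presents a choice among actions, much as a multi-armed bandit does. Kash et al. [2022] made this analogy into a reduction by placing black-box bandit algorithms at the states.

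Consider $S$ states, $A$ actions, $T$ steps and effective horizon $H=1/(1-\gamma)$. Their regret bound is of order $\tau\beta^{-1/2}(S^2+SA)\sqrt T$, times a power of $H$. Every policy must mix in time $\tau$ and give each state stationary probability at least $\beta$, and the bandit algorithm must change slowly. Algorithms designed for MDPs need no such assumptions and attain the optimal leading term $\tilde O(\sqrt{H^3SAT})$.

Must a black-box reduction lose anything in this leading term? We show that it need not. Any adversarial bandit algorithm with near-optimal expected regret yields, in every MDP,

$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big(\sqrt{H^3SAT}+H^7S(A+S^3)\Big).$$

Theorem 10 gives the general statement, which also covers suboptimal bandit algorithms.

There are two obstacles, each worth a factor $\sqrt H$. First, a worst-case bandit guarantee does not benefit from low variance. We therefore repeat each arm until its accumulated temporal-difference error crosses a random threshold. Second, the guarantee concerns a whole run of the bandit, while values must propagate through $H$ transitions. Restarting after each propagation is too expensive, so we let values move during a run and reweight the feedback exponentially. Optimism then follows from a contraction of exponential moments.

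### 1.1 Prior Work

**Reductions.** The closest work is that of Kash et al. [2022, 2024]. Their learners share only the reward sequence, a feature we give up (Section 5.1). Cheng et al. [2020] reduce reinforcement learning to online learning using a generative model.

V-learning [Jin et al. 2021] is the closest work in method. It feeds estimated next-state values to one bandit per state in an episodic MDP, and requires a high-probability weighted regret bound. With episode length $E$, its sample complexity is $\tilde O(E^5SA/\epsilon^2)$, while the optimal dependence is $E^3$. Its authors trace the loss to the learning rate and the absence of variance-sensitive bounds, which correspond to our two obstacles. The restarted version analyzed by Liu et al. [2026] has the same horizon dependence. Levy et al. [2026] study specific per-state learners in adversarial MDPs, and show that observing the next state can save a factor $\sqrt E$ over observing only returns. To our knowledge, no earlier reduction to arbitrary bandit algorithms attains the minimax rate.

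**Discounted MDPs.** He et al. [2021] prove an upper bound with leading term $\tilde O(\sqrt{H^3SAT})$ when $SA=\Omega(H)$. They also prove a lower bound of this order for $\gamma\ge2/3$, $T=\tilde\Omega(SAH^4)$ and $A$ at least polylogarithmic. Ji and Li [2023] attain the rate with a model-free algorithm, and Zamir et al. [2026] give variance-dependent bounds. Our contribution is to attain this rate by reduction. We do not claim an optimal lower-order term.

**Techniques.** We borrow the following ideas:

- exponentially reweighting a black box's feedback [Sinha and Vaze 2024];
- the Prod update [Cesa-Bianchi et al. 2007] and fixed share [Herbster and Warmuth 1998];
- enforcing pairwise constraints through a stationary distribution [Hart and Mas-Colell 2000; Blum and Mansour 2007];
- repeating an arm over a batch [Arora et al. 2012];
- a hierarchy of accuracy levels [Auer 2002];
- total-variance bounds [Azar et al. 2017].

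## 2 Preliminaries

### 2.1 Assumptions

The MDP is finite, has rewards in $[0,1]$, and is otherwise arbitrary. Our only assumption concerns the bandit algorithm, which we call BASE.

**Assumption 1.** For known $n$ and $R$, and every fixed arm $a$, the arms $a_1,\dots,a_n$ chosen by BASE satisfy

$$\mathbb E\sum_{i=1}^n\big[x_i(a)-x_i(a_i)\big]\le R .$$

Here each reward vector $x_i\in[0,1]^A$ may be random and may depend on $a_1,\dots,a_{i-1}$.

This is the usual pseudo-regret guarantee against an adaptive adversary. Put $L=C_0\ln(2SHT)$, where $C_0$ is a sufficiently large absolute constant. We use the guarantee at a single horizon $n$, chosen so that

$$n\ge S^3H^4L^2,\qquad \sqrt n\le R\le \frac{n}{100H^2L^2}.\tag{1}$$

Every algorithm with sublinear regret admits such a pair $(n,R)$. Below, $C$ denotes absolute constants that do not depend on $C_0$ and may change between lines.

### 2.2 MDP and Regret

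At step $t$, the learner takes action $a_t$ in state $s_t$. It observes a reward and next state $(r_t,s_{t+1})$ whose law depends only on $(s_t,a_t)$. The trajectory is never restarted.

Let $V^*,Q^*\in[0,H]$ be the optimal discounted values, and let $\pi^*$ be a deterministic optimal policy with transition matrix $P^*$. Write

$$\Delta_t=V^*(s_t)-Q^*(s_t,a_t)\ge0,\qquad \epsilon_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t).$$

The $\epsilon_t$ are martingale differences.

**Definition 2.** The regret is $\mathrm{Reg}(T)=\sum_{t=1}^T[V^*(s_t)-V^{\pi_t}(s_t)]$.

In Kash et al. [2022], $\pi_t$ is the learner's policy frozen at time $t$. In their main theorem it is stationary on states augmented by a time stamp. Our frozen policy is stationary on states augmented by a level. In He et al. [2021], including their lower bound, $\pi_t$ is instead the learner's actual, nonstationary continuation. Our upper bound holds under both readings.

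### 2.3 Action-blind reductions

A reduction that could choose actions itself might ignore BASE and run a known optimal algorithm. We exclude this.

**Definition 3.** A reduction is *action-blind* if it observes only states and rewards, and controls actions only by asking a copy of BASE to choose a new arm or repeat its last one. It may also give rewards to copies and replace them with fresh copies.

## 3 A black-box algorithm

The reduction has levels $j=1,\dots,J$ of increasing accuracy. Its common parameters are

$$\rho=\frac Rn,\quad \eta=\frac1{24R},\quad G=\lceil SH\rceil,\quad \iota=\frac1{SH},\quad \alpha=\frac1{500S^3H^3}.$$

The parameters of level $j$ are

$$m_j=\lceil H\rceil4^{j-1},\quad B_j=\sqrt{Hm_j},\quad w_j=\frac{H^2\rho}{B_j},\quad \xi_j=Lw_j,\quad \bar K_j=\Big\lceil\frac{Lnm_j}{H}\Big\rceil .$$

Let $J$ be the least $j\ge1$ with $Snm_j\ge T$. These definitions and (1) give

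$$m_jw_j=H\rho B_j,\quad \xi_j\le1,\quad 2m_j\xi_j\le B_j,\quad B_j\ge2^{j-1}H,\quad m_j\le4HT,\quad J\le 3L/C_0.\tag{2}$$

MAIN maintains a nonincreasing estimate $U$ of $V^*$ and decides which level acts.

**Algorithm 1 (MAIN)**

1. Set $U(s)=H$ and $\ell(s)=1$ for all $s$. Every state joins LOCAL$_1$ with anchor $H$. Set $j=\infty$.
2. For $t=1,\dots,T$, perform lines 3–7.
3. If $\ell(s_t)<j$, set $j=\ell(s_t)$. A *level-$j$ segment* starts at $s_t$ and lasts until $j$ next changes.
4. Let LOCAL$_j$ execute one step.
5. For each $x$ that has joined LOCAL$_j$, with current anchor $\theta(x)$ there, set $U(x)\leftarrow\min\{U(x),\theta(x)+(L-3)w_j\}$.
6. If $j<J$ and line 3 has just started the $\bar K_j$-th level-$j$ segment at $s_t$, *promote* $s_t$: set $\ell(s_t)=j+1$, and let $s_t$ join LOCAL$_{j+1}$ with anchor $U(s_t)$.
7. Independently, with probability $1/(2H)$, *reset* $j$ to $\infty$.

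A state remains in every level it has joined. Each level keeps its own variables, and we omit the index $j$ when the level is fixed.

Within a level, each state's history is divided into *runs*. A run has a fixed *anchor* $\theta(s)$. It starts with a fresh copy of BASE and with *wealth* $u(s)=1$. The first run starts when the state joins. A *round* is one round of BASE, whose arm is repeated over several visits to that state.

**Algorithm 2 (one step of LOCAL$_j$ at $s=s_t$)**

1. If no round is open at $s$:
   - Begin a new *block* if there is none yet, if the current block has $G$ rounds, or if some run of this level has started since the current block began.
   - Open a round at $s$, belonging to the current block $k$. Ask the copy of BASE at $s$ for an arm. Store the block's price vector $v_k$ (Section 3.1), draw $b$ uniformly from $[B,2B]$, and set $Z=0$.
2. Play the open round's arm, and observe $r_t,s_{t+1}$.
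3. With $v$ the round's stored vector, set
$$W_t=\min\{U,v\},\qquad \delta_t=r_t+\gamma W_t(s_{t+1})-W_t(s_t),\qquad Z\leftarrow Z+\delta_t.$$
4. If $|Z|\ge b$ or the round has had $m$ steps, close it. Let $y$ be $Z/(4B)$ clipped to $[-1,1]$. Give BASE the reward $\frac12+\frac{u(s)y}{16}$, then set $u(s)\leftarrow u(s)(1-\eta y)$.
5. If this step opened a round whose index within the level is a multiple of $Sn$, end the runs at all states of the level. Otherwise, end the run at $s$ if $u(s)\ge7$ or the run has $n$ closed rounds.

Ending a run at $x$ discards its copy of BASE and any open round. A new run starts with anchor

$$\theta(x)-w\ln\frac{1+u(x)}4 .\tag{3}$$

Wealth lies in $(0,7)$ at the start of every step and is always below $8$.

The frozen policy $\pi_t$ continues to update $j$ by lines 3 and 7 of MAIN, using the table $\ell$ of time $t$. At $(s,j)$ it plays the arm of the round open there at time $t$. Where no round is open, any convention may be used, such as the next distribution of BASE.

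### 3.1 Prices

A state's price falls when its wealth grows or when it is forecast to open many rounds. The forecast uses an $S\times S$ matrix $\Lambda_k$, with $\Lambda_1$ the all-ones matrix. Write $|\Lambda_k|$ for the sum of its entries.

Let $\theta_k,u_k$ be the anchors and wealths when block $k$ begins, with $u_k(x)=0$ if $x$ has not joined. Consider the continuous-time Markov chain that jumps from $x$ to $s$ at rate $\Lambda_k(s,x)u_k(x)+\iota|\Lambda_k|/S$. Its stationary distribution $q_k$ satisfies

$$q_k(s)\Big[u_k(s)\sum_x\Lambda_k(x,s)+\iota|\Lambda_k|\Big]=\sum_x\Lambda_k(s,x)u_k(x)q_k(x)+\frac{\iota|\Lambda_k|}S.\tag{4}$$

The prices are

$$v_k(x)=\theta_k(x)-w\ln\big(u_k(x)q_k(x)\big),$$

with $v_k(x)=+\infty$ if $x$ has not joined.

Let $\nu_k(s)$ count the rounds opened at $s$ in block $k$. When the block ends, set

$$g_k^+(s,x)=u_k(x)q_k(x)\frac{\nu_k(s)}{q_k(s)},\qquad g_k^-(s,x)=u_k(x)\nu_k(x)+\iota\sum_{s'}\nu_k(s').$$

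With $g_k=g_k^+-g_k^-$, update

$$\Lambda_{k+1}(s,x)=1+\Lambda_k(s,x)\big(1+\alpha g_k(s,x)\big).\tag{5}$$

The reduction is action-blind. At any time it keeps at most $J$ copies of BASE per state, and $O(S^2J)$ further numbers.

## 4 Regret analysis

The analysis has three stages.

**Stage I: Optimism.**

1. The forecasts make weighted averages at different states comparable.
2. The guarantee of BASE gives a Bellman inequality for these averages.
3. A contraction shows that $U\ge V^*$ with high probability.

**Stage II: The cost of one level.**

4. We bound a level's number of rounds and its total Bellman error.

**Stage III: Combining the levels.**

5. Each level supplies sufficiently accurate initial anchors to the next.
6. We convert the resulting bound on $\sum_t\Delta_t$ into regret.

Let $U_t$ be the table at the start of step $t$. Let $\bar T$ be the first $t$ with $U_{t+1}\not\ge V^*$, or $T$ if there is none. The event $\{t\le\bar T\}$ is determined before step $t$. Until Theorem 10, we count only steps $t\le\bar T$, and the segments, runs, blocks and rounds present during those steps.

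Every anchor of $x$ in force at or before step $t$ is at least $U_t(x)-(L-3)w$. This follows from line 5 of MAIN and the choice of initial anchors. Since $\ln(u_kq_k)<3$, all price vectors computed by step $t\le\bar T$ satisfy

$$v_k\ge U_t-\xi\ge V^*-\xi,\qquad U_t-\xi\le W_t\le U_t.\tag{6}$$

Hence $|\delta_t|\le H+\xi\le2B$ and $|Z|\le4B$. The clipping therefore has no effect during these steps.

### 4.1 Optimism

Fix a level. Suppose $s$ has $I$ runs, with anchors $\theta^{(i)}$ and final wealths $\bar u_i$. The last run is cut off after step $\bar T$. Give run $i$ the *weight*

$$\omega_i=\exp\big((V^*(s)-\theta^{(i)})/w\big).$$

Then $\omega_1\le1$, and $\omega_i\le e^{L-3}$ for $i\le I$. By (3),

$$\omega_{i+1}=\omega_i(1+\bar u_i)/4.\tag{7}$$

Use (7) also to define $\omega_{I+1}$. Put $\Sigma(s)=\sum_{i=1}^{I+1}\omega_i$, or $\Sigma(s)=0$ if $s$ has no run. Finally, define

$$z_k(x)=\exp\frac{V^*(x)-v_k(x)}w,\qquad M(s,x)=\sum_k\frac{\nu_k(s)}{q_k(s)}z_k(x).$$

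Thus $z_k(x)=\omega\,u_k(x)q_k(x)$, where $\omega$ is the weight of the run at $x$ when block $k$ begins. It is zero if $x$ has not joined.

**Step 1.** The quantity $M(s,x)$ accumulates $z(x)$ at the times when rounds open at $s$. The forecasts ensure that sampling at another state's times cannot inflate it by much.

**Lemma 4.** Every $\Lambda_k$ has entries at least $1$, and $q_k(s)\ge1/(8S^2H)$. For all $s,x$,

$$\gamma M(s,x)\le\Big(1-\frac1{2H}\Big)\big[M(x,x)+\lambda\Sigma(x)\big],\qquad\text{where }\lambda=\frac{96n}H.$$

**Step 2.** Consider a round about to open at $s$. For an arm $a$, sample a continuation of the entire process in which this round uses $a$. If the round is interrupted by the end of its run or by time $\bar T$, complete it with independent samples from $(s,a)$. In this completion, use the table $U_t$ of the last executed step.

Call the resulting sum $Z(a)$. Let $\bar Z$ be the conditional mean of $Z(\pi^*(s))$, given the history before the arm and threshold are drawn. These continuations are used only in the analysis.

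In the next two lemmas, $\omega$ is the weight of the round's run and $u$ is the wealth when the round opens.

**Lemma 5.** For every $s$,

$$\mathbb E\sum_{\text{rounds at }s}\omega u\bar Z\le\lambda mw\,\big(4-\mathbb E\Sigma(s)\big).$$

**Lemma 6.** For every $s$ there is a nonrandom $c_s\in[1,m]$ such that each round opened at $s$, in any block $k$, satisfies

$$\frac{\omega u\bar Z}{c_sw}\ge\frac{z_k(s)-\gamma(P^*z_k)(s)}{q_k(s)}-6\lambda S^2Hm.$$

Lemmas 4–6 are proved in Appendix B.1.

**Step 3.** Together, these lemmas turn an expected-regret guarantee into high-probability optimism.

**Theorem 7.** $\Pr(\bar T<T)\le1/(HT)$.

*Proof.* Fix a level and put $\Phi(s)=\mathbb E[M(s,s)+\lambda\Sigma(s)]$, which is finite. Sum Lemma 6 over the at most $T$ rounds at $s$, take expectations, and apply Lemma 5. Since $1\le m/c_s\le m$,

$$\Phi(s)\le\gamma\sum_xP^*(s,x)\,\mathbb EM(s,x)+6\lambda S^2HmT+4\lambda m.$$

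Lemma 4 now gives

$$\max_s\Phi(s)\le\Big(1-\frac1{2H}\Big)\max_s\Phi(s)+10\lambda S^2HmT.$$

Therefore $\mathbb E\Sigma(s)\le20S^2H^2mT\le80S^2H^3T^2$.

If $\bar T<T$, an anchor created by (3) at step $\bar T$ satisfies $\theta(s)+(L-3)w<V^*(s)$. At that level and state, $\Sigma(s)\ge\omega_{I+1}>e^{L-3}$. Markov's inequality and a union bound give

$$\Pr(\bar T<T)\le80JS^3H^3T^2e^{3-L}\le\frac1{HT}$$

for large enough $C_0$. ∎

### 4.2 The cost of one level

**Step 4.** Let $\mathcal T_j$ be the set of steps executed by level $j$. Let $K_j$ and $N_j$ be its numbers of segments and rounds. Let $X_j\ge0$ be its total initial error: the sum of $\theta^{(1)}-V^*(s)$ over the states that have a run at this level. Define

$$F_t=U_t-V^*\ge0,\qquad d_t=U_t(s_t)-r_t-\gamma U_t(s_{t+1}),$$

$$Y_j=\sum_{t\in\mathcal T_j}\big[\Delta_t+F_t(s_t)+F_t(s_{t+1})\big].$$

**Lemma 8.** At every level $j$,

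$$\mathbb EN\le C\,\mathbb E\Big[\frac Xw+SL+\frac{HK}m+\frac YB\Big],\tag{8}$$

$$\mathbb E\sum_{t\in\mathcal T_j}d_t\le C\,\mathbb E\Big[BR\Big(\frac Xw+SL\Big)+\xi K+L\rho Y\Big].\tag{9}$$

Each run costs $O(BR)$ because its wealth is bounded. The differences between $U$ and the prices largely cancel along the trajectory. The proof is in Appendix B.2.

### 4.3 Combining the levels

**Step 5.** A state is promoted only after many segments have started there. If its estimate were still very inaccurate, those segments would contribute more Bellman error than Lemma 8 permits. An induction over levels, given in Appendix B.3, yields the following.

**Lemma 9.** We have

$$\mathbb E\sum_{t\le\bar T}\Delta_t\le C\Big(L^2R\sqrt{SHT/n}+SnH\Big),\qquad \sum_j\mathbb EN_j\le CSn(H+L^2).$$

**Step 6.** The second bound says that BASE is consulted rarely. It replaces the slowly changing assumption.

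**Theorem 10 (Reduction).** Let BASE satisfy Assumption 1 with $(n,R)$ as in (1). In every finite MDP, and under either reading of Definition 2, MAIN satisfies

$$\mathbb E\,\mathrm{Reg}(T)\le C\left(L^2\,\frac{R}{\sqrt n}\,\sqrt{H^3ST}+SnH^2(H+L^2)\right).$$

*Proof.* Telescoping the Bellman equation shows that every policy $\pi$, stationary or not, satisfies

$$V^*(s)-V^\pi(s)=\mathbb E^\pi\Big[\sum_{i\ge0}\gamma^i\big(V^*(s_i)-Q^*(s_i,a_i)\big)\,\Big|\,s_0=s\Big]\le H.$$

Call a step *special* if it opens a round, makes a promotion, or equals $\bar T+1$. Whether a step is special is known before its action is chosen.

For $t\le\bar T$, let $t'$ be the first special step at or after $t$. Under either reading, $\pi_t$ can be coupled with MAIN so that they agree before step $t'$. Therefore

$$V^*(s_t)-V^{\pi_t}(s_t)\le\mathbb E\Big[\sum_{i=t}^{t'-1}\gamma^{i-t}\Delta_i+H\gamma^{t'-t}\,\Big|\,\text{history before step }t\Big].$$

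Sum over $t\le\bar T$. Each $\Delta_i$ receives total weight at most $H$, and each special step contributes at most $H^2$. There are at most $SJ$ promotions. By Theorem 7, the steps after $\bar T$ contribute at most $1$ in expectation. Hence

$$\mathbb E\,\mathrm{Reg}(T)\le H\,\mathbb E\sum_{t\le\bar T}\Delta_t+H^2\Big(\sum_j\mathbb EN_j+SJ+1\Big)+1.$$

Lemma 9 completes the proof. ∎

## 5 Discussion

We first explain why the learners need more than shared rewards, and then instantiate BASE.

### 5.1 Independent learners

Our feedback depends on the next state and on shared prices. The standard combination lock shows that fully independent learners cannot be efficient in general MDPs. Kash et al. [2024] also give a counterexample for the setting without their assumptions.

**Proposition 11.** Suppose the learner at each state sees only its own visit times and actions, all rewards, and a shared random seed. For every $d\ge1$ there is an MDP with $2d+1$ states in which some policy earns reward $1$ every $d+1$ steps, while the learners earn nothing in $T$ steps with probability at least $1-TA^{-d}$.

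*Proof.* Use states $x_0,\dots,x_d$ and $x'_1,\dots,x'_d$, starting at $x_0$. At $x_i$ with $i<d$, a secret action leads to $x_{i+1}$, and every other action leads to $x'_{i+1}$. From $x'_i$ with $i<d$, every action leads to $x'_{i+1}$. Both $x_d$ and $x'_d$ lead to $x_0$, and only $x_d$ pays a reward.

Draw the secrets independently and uniformly. Fix all the learners' randomness, and remove the reward. By induction, the visit times and actions at $x_i$ depend only on the secrets of $x_0,\dots,x_{i-1}$. Each cycle therefore reaches $x_d$ with probability $A^{-d}$. The processes with and without the reward agree until $x_d$ is reached. A union bound and averaging over the secrets finish the proof. ∎

### 5.2 Case study: Exp3

For $A\ge2$, Exp3 satisfies Assumption 1 with $R=\sqrt{2nA\ln A}$ [Auer et al. 2002; Bubeck and Cesa-Bianchi 2012, Theorem 3.1]. Condition (1) holds for

$$n=\big\lceil\max\{S^3H^4L^2,\ 2\cdot10^4H^4L^4A\ln A\}\big\rceil.$$

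The same calculation applies, up to logarithms, to any algorithm with $R=\tilde O(\sqrt{An})$.

**Corollary 12.** With any such BASE, in every finite MDP,

$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\left(\frac{\sqrt{SAT}}{(1-\gamma)^{3/2}}+\frac{S(A+S^3)}{(1-\gamma)^7}\right).$$

The leading term matches the lower bound of He et al. [2021] for their reading of regret. The additive term is large, and reducing it remains open.

Even for small $T$, the additive term does not undo the improvement. Combining it with $\mathrm{Reg}(T)\le HT$ gives $\tilde O(H^4(S^2+\sqrt{SA})\sqrt T)$ for every $T$. For $\gamma\ge1/2$, Corollary 16 of Kash et al. [2022] has order $\tau\beta^{-1/2}H^4(S^2+SA)\sqrt T$.

Finally, suppose BASE only guarantees $R=fn^p$ for every $n$, where $f\ge1$ and $p\in[1/2,1)$ is fixed. Take

$$n=\big\lceil\max\{S^3H^4L^2,\ (100fH^2L^2)^{1/(1-p)}\}\big\rceil.$$

This is polylogarithmic in $T$, so Theorem 10 still gives regret $\mathrm{poly}(S,H,f)\cdot\tilde O(\sqrt T)$.

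## Appendix

## A Technical tools

The expected length of a round depends on the prices. The next lemma shows that, with a random threshold, a lower bound on the round's expected sum can use a length that does not.

**Lemma 13.** Let $(\mathcal G_i)$ be a filtration, and let $b$ be $\mathcal G_0$-measurable and uniform on $[B,2B]$. Let $(\varepsilon_i,p_i,e_i)$ be bounded and adapted. Suppose the pairs $(\varepsilon_i,p_i)$ are identically distributed, each is independent of $\mathcal G_{i-1}$, and

$$\mathbb E\varepsilon_i=0,\quad|\varepsilon_i|\le B,\quad\mathbb Ep_i=\mu,\quad|p_i|\le\xi,\quad e_i\ge0,\quad 0<2m\xi\le B.$$

Put $Z_i=\sum_{l\le i}(\varepsilon_l+p_l+e_l)$. Let $\tau$ be the first $i\ge1$ with $|Z_i|\ge b$ or $i=m$. Then

$$\mathbb EZ_\tau\ge c\,\big(\mu-34m\xi^2/B\big),$$

where $c\in[1,m]$ depends only on $m$, $B$ and the law of $\varepsilon_1$.

*Proof.* For $x\ge0$, let $\tau(x)$ be the first $i\ge1$ with $|\sum_{l\le i}\varepsilon_l|\ge x$ or $i=m$. The function $h(x)=\mathbb E\tau(x)$ is nondecreasing. Put $c=\mathbb Eh(b)$ and $\sigma^2=\mathbb E\varepsilon_1^2$.

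Optional stopping gives $\sigma^2h(x)=\mathbb E(\sum_{l\le\tau(x)}\varepsilon_l)^2$. At time $\tau(B)$, either $m$ steps have passed or the sum has magnitude at least $B$. At time $\tau(3B)$, its magnitude is at most $4B$. Thus

$$h(B)\Big(\frac1m+\frac{\sigma^2}{B^2}\Big)\ge1,\qquad h(3B)\Big(\frac1m+\frac{\sigma^2}{B^2}\Big)\le17,$$

and so $h(3B)\le17c$. Set $d=2m\xi\le B$. Since $b$ is uniform,

$$|\mathbb Eh(b\pm d)-c|\le\frac dB\,h(3B)\le\frac{17cd}B.$$

Let $\mathcal E=\mathbb E\sum_{i\le\tau}e_i$. By Markov's inequality, $\sum_{i\le\tau}e_i\le m\xi$ except with probability at most $\mathcal E/(m\xi)$. When this inequality holds, $Z_i$ and $\sum_{l\le i}\varepsilon_l$ differ by at most $d$ for all $i\le\tau$. In that case $\tau(b-d)\le\tau\le\tau(b+d)$. Since $b$ is independent of $(\varepsilon_i)$,

$$|\mathbb E\tau-c|\le\frac{17cd}B+\frac{\mathcal E}\xi.$$

Wald's identity and $|\mu|\le\xi$ now give

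$$\mathbb EZ_\tau=\mu\,\mathbb E\tau+\mathcal E\ge c\mu-\xi|\mathbb E\tau-c|+\mathcal E\ge c\mu-\frac{34cm\xi^2}B.\qquad∎$$

## B Omitted proofs

### B.1 Stage I: Optimism

**Proof of Lemma 4.** Put $\zeta=1/(4H)$. Suppose the entries of $\Lambda_k$ are at least $1$. Then the chain defining $q_k$ is irreducible, and (4) gives

$$q_k(s)\ge\frac{\iota}{S(7+\iota)}\ge\frac1{8S^2H}.$$

Since $G\le2SH$, we have $0\le g_k^\pm\le112S^3H^2$, so $\alpha|g_k|\le\zeta$. The entries of $\Lambda_{k+1}$ are therefore at least $1$. This proves the first two claims by induction.

Also by (4),

$$\sum_{s,x}\Lambda_k(s,x)g_k(s,x)=\sum_s\nu_k(s)\Big[\frac{\sum_x\Lambda_k(s,x)u_k(x)q_k(x)}{q_k(s)}-u_k(s)\sum_x\Lambda_k(x,s)-\iota|\Lambda_k|\Big]\le0.$$

Hence $|\Lambda_{k+1}|\le|\Lambda_k|+S^2$. There are at most $T$ blocks, so every entry is at most $S^2(T+1)\le e^L$. For the last block, we apply (5) with the counts up to step $\bar T$.

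Fix $s,x$ and an interval of blocks. By (5), $\prod_k(1+\alpha g_k(s,x))\le e^L$ over this interval. Use $\ln(1+y)\ge y-\zeta|y|$ for $|y|\le\zeta$, and $|g_k|\le g_k^++g_k^-$, to obtain

$$(1-\zeta)\sum_kg_k^+(s,x)\le(1+\zeta)\sum_kg_k^-(s,x)+L/\alpha.$$

Apply this to the blocks that begin during one run at $x$. All their rounds open during that run, so they contain at most $Sn$ rounds. We have $\iota Sn=n/H$, and (1) gives $L/\alpha\le500n/(HL)\le95n/H$. Thus

$$\sum_ku_k(x)q_k(x)\frac{\nu_k(s)}{q_k(s)}\le\frac{1+\zeta}{1-\zeta}\Big[\sum_ku_k(x)\nu_k(x)+\lambda\Big].$$

Multiply by the run's weight and sum over the runs at $x$. The claim follows from $\gamma\frac{1+\zeta}{1-\zeta}\le1-\frac1{2H}$. ∎

**Proof of Lemma 5.** Condition on the history at the start of a run. This history determines the run's weight and whether the run is counted.

We construct an adversary for the run's copy of BASE. The adversary simulates the MDP and every other part of MAIN. Before each round, it samples the continuation defining $Z(a)$ for every arm $a$, and chooses the rewards

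$$x(a)=\frac12+\frac u{16}\cdot\frac{Z(a)}{4B}\in[0,1].$$

None of these continuations consults this copy of BASE. Once the arm is revealed, the adversary keeps the corresponding continuation. After the run ends or is cut off, it uses zero rewards for the remaining rounds.

This adversary is permitted by Assumption 1, and the retained process has the same law as MAIN until the run ends or is cut off. At most one retained round is completed artificially, namely the last, and its feedback affects nothing.

Over the closed rounds, the wealth update gives $\sum uy=(1-\bar u)/\eta$. An artificially completed round contributes at most $8$ more. Assumption 1, applied with the arm $\pi^*(s)$, therefore yields

$$\mathbb E\sum_{\text{rounds of the run}}\frac{u\bar Z}{4B}\le\frac{\mathbb E(1-\bar u)}\eta+8+16R\le\frac{\mathbb E(2-\bar u)}\eta,$$

with expectations conditional on the start of the run.

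Multiply by $4B\omega_i$, sum over runs, and take expectations. We have $4B/\eta=\lambda mw$ by (2). The result follows because (7) gives

$$\sum_{i\le I}\omega_i(2-\bar u_i)=\sum_{i\le I}(3\omega_i-4\omega_{i+1})\le4-\Sigma(s).\qquad∎$$

**Proof of Lemma 6.** Let $c_s$ be the constant of Lemma 13 for

$$\varepsilon=r+\gamma V^*(s')-V^*(s),$$

where $(r,s')$ is drawn from $(s,\pi^*(s))$. This variable has mean zero and magnitude at most $H\le B$.

No run of this level has started since block $k$ began, and at most $G$ rounds at $s$ have closed since then. As $R\ge\sqrt n\ge SH^2L$,

$$\omega u_k(s)=\frac{z_k(s)}{q_k(s)},\qquad\Big|\frac u{u_k(s)}-1\Big|\le2\eta G\le\frac1{6HL}.\tag{10}$$

We drop the index $k$ from $z$, $q$ and $v$, and show that

$$\frac{\omega u\bar Z}{c_sw}\ge\frac{z(s)-\gamma(P^*z)(s)-68B/w}{q(s)}.\tag{11}$$

This suffices, since $1/q(s)\le8S^2H$ and $B/w=\lambda m/(96R)\le\lambda m/96$. Note also that $B/w\ge1$.

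*Case 1: $z(s)<e^2$.* By (10), $\omega u\le15/q(s)$. Since $\bar Z\ge-4B$ and $c_s\ge1$, the left side of (11) is at least $-60B/(wq(s))$. As $z(s)\le8B/w$, (11) follows.

*Case 2: $z(s)\ge e^2$.* Put $D=\max\{V^*-v,0\}=w\ln\max\{z,1\}$. By (6), $0\le D\le\xi$.

Throughout the continuation defining $Z(\pi^*(s))$, the table in use satisfies $U\ge V^*$. Consequently $W(s)=V^*(s)-D(s)$ and $W\ge V^*-D$. Each increment of the round is therefore $\varepsilon_i+p_i+e_i$, where

$$p_i=D(s)-\gamma D(s'_i),\qquad e_i=\gamma\,(W-V^*+D)(s'_i)\ge0.$$

The stored vector $v$ is fixed during the round. Thus the pairs $(\varepsilon_i,p_i)$ are identically distributed, and each is independent of the history before it is sampled. After the round closes, extend them with independent samples and put $e_i=0$.

Lemma 13 applies with $\mu=D(s)-\gamma(P^*D)(s)$. Since $34m\xi^2/B=34L^2H\rho w\le w/(2H)$, it gives

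$$\frac{\bar Z}{c_sw}\ge\frac\mu w-\frac1{2H}.$$

Using (10) and $|\mu|/w\le L$, we obtain

$$\frac{\omega u\bar Z}{c_sw}\ge\frac{z(s)}{q(s)}\Big(\frac\mu w-\frac1H\Big).$$

Finally, $\ln y\ge1-1/y$ and $\ln z(s)\ge2$ imply

$$\frac\mu w-\frac1H=\frac{\ln z(s)-1}H+\gamma\sum_xP^*(s,x)\ln\frac{z(s)}{\max\{z(x),1\}}\ge1-\frac{1+\gamma(P^*z)(s)}{z(s)}.$$

This proves (11). ∎

### B.2 Stage II: The cost of one level

**Proof of Lemma 8.** Let $I_j$ be the level's total number of runs, and put $T_j=|\mathcal T_j|$. Each step is followed by a reset with probability $1/(2H)$, and each segment contains at most one reset. Therefore

$$\mathbb ET_j\le2H\,\mathbb EK.\tag{12}$$

*Counting runs.* A run that ends with wealth at least $7$ lowers the anchor by at least $w\ln2$. Any other ending raises it by at most $w\ln4$. Suppose that, among the runs at $s$ other than the last, $h$ end in the first way and $o$ in the second. The last anchor is at least $V^*(s)-\xi$, so

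$$(h-2o)\,w\ln2\le\theta^{(1)}-V^*(s)+\xi.$$

Across all states, at most $N/n$ runs end by closing $n$ rounds. At most $S\cdot N/(Sn)$ runs end at a multiple of $Sn$. Summing $1+h+o$ over the states gives

$$I_j\le\frac{6N}n+\frac{2X}w+3SL.\tag{13}$$

*Counting rounds.* By (6),

$$|\delta_t-\epsilon_t|\le\Delta_t+F_t(s_t)+F_t(s_{t+1})+\xi.$$

Each run has at most one round that is not closed. A closed round has $m$ steps, or $|\sum\epsilon_t|\ge B/2$, or $\sum|\delta_t-\epsilon_t|\ge B/2$, with sums over its steps. Hence

$$N\le I_j+\frac{T_j}m+\frac4{B^2}\sum_{\text{rounds}}\Big(\sum_{t\in\text{round}}\epsilon_t\Big)^2+\frac{2(Y+\xi T_j)}B.\tag{14}$$

The round containing step $t$ is known before the transition. The sum of squares in (14) therefore has expectation $\mathbb E\sum_{t\in\mathcal T_j}\epsilon_t^2$.

Put $f=H-V^*\in[0,H]$, and let $\mathbb E_t$ condition on the history including $a_t$. The Bellman equation gives $\mathbb E_tV^*(s_{t+1})\le V^*(s_t)+1$. Thus $(\mathbb E_tf(s_{t+1}))^2\ge f(s_t)^2-2H$, and

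$$\mathbb E_t\epsilon_t^2\le1+2\,\mathrm{Var}_t\,f(s_{t+1})\le5H+2\big[\mathbb E_tf(s_{t+1})^2-f(s_t)^2\big].$$

Telescoping within each segment and using (12) yields $\mathbb E\sum_{t\in\mathcal T_j}\epsilon_t^2\le12H^2\,\mathbb EK$.

Substitute this bound, (12) and (13) into (14). Use $B^2=Hm$ and $\xi/B\le1/m$, and move $6\,\mathbb EN/n\le\mathbb EN/2$ to the left. This proves (8).

*Temporal-difference errors.* Over the closed rounds of one run,

$$\ln8\ge\sum\ln(1-\eta y)\ge-\eta\sum y-\eta^2n.$$

Since $n\le R^2$, this gives $-\sum y\le CR$. A round that is not closed has $|Z|<2B$. Therefore

$$-\sum_{t\in\mathcal T_j}\delta_t\le CBR\,I_j.\tag{15}$$

*Replacing prices by $U$.* Put $\phi_t=U_t-W_t=\max\{U_t-v,0\}\in[0,\xi]$, where $v$ is the vector used at step $t$. Then

$$d_t\le-\delta_t+\phi_t(s_t)-\phi_t(s_{t+1})+\xi/H.$$

If steps $t-1$ and $t$ lie in one segment and use the same vector, then $\phi_t(s_t)\le\phi_{t-1}(s_t)$, since $U$ is nonincreasing.

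Call a step *stale* if its round belongs to a block earlier than the current one. The start of a block leaves at most $S$ earlier rounds open, which account for at most $Sm$ stale steps. Consecutive steps of a segment use different vectors only if one of them is stale or a block begins. There are at most $N/G+I_j$ blocks. Telescoping thus gives

$$\sum_{t\in\mathcal T_j}d_t\le-\sum_{t\in\mathcal T_j}\delta_t+\xi\Big[K+\frac{T_j}H+3Sm\Big(\frac NG+I_j\Big)\Big].$$

By (1) and (2), $Sm\xi/G\le L\rho B$ and $Sm\xi\le BR$. With (12), (13) and (15), we obtain

$$\mathbb E\sum_{t\in\mathcal T_j}d_t\le C\,\mathbb E\Big[BR\Big(\frac Xw+SL\Big)+\xi K+L\rho BN\Big].$$

Substitute (8), using $L\rho\le R$ and $L\rho BH/m=\xi$. This proves (9). ∎

### B.3 Stage III: Combining the levels

**Proof of Lemma 9.** Fix $j$ and let $\mathcal T_{\le j}=\bigcup_{i\le j}\mathcal T_i$. Split this set into *stretches*, which are maximal intervals of steps with no intervening reset. Between resets the level can only decrease. Hence every stretch ends with a reset or at $\bar T$, and every level-$j$ segment begins a stretch.

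Let $\mathcal O_j$ be the set of first steps of the stretches, and define

$$\Psi_j=\mathbb E\Big[\sum_{t\in\mathcal T_{\le j}}\Big(\Delta_t+\frac{F_t(s_{t+1})}{2H}\Big)+\sum_{t\in\mathcal O_j}F_t(s_t)\Big].$$

The functions $F_t$ are nonnegative and nonincreasing in $t$, and a promotion from level $j$ requires $\bar K_j$ segment starts at the promoted state. It follows that

$$\sum_{i\le j}\mathbb EY_i\le4H\Psi_j,\qquad\mathbb EX_{j+1}\le\frac{\Psi_j}{\bar K_j}\quad(j<J).\tag{16}$$

By definition,

$$d_t=\Delta_t-\epsilon_t+\frac{F_t(s_{t+1})}H+F_t(s_t)-F_t(s_{t+1}).$$

Over a stretch $[t_0,t_1]$, the last two terms sum to

$$F_{t_0}(s_{t_0})-F_{t_1}(s_{t_1+1})-\sum_{t_0\le t<t_1}(U_t-U_{t+1})(s_{t+1}).$$

These decreases of $U$ total at most $SH$ over all stretches. Since resets use independent coins, the terms $F_{t_1}(s_{t_1+1})$ have total expectation at most $H+\frac1{2H}\mathbb E\sum_{t\in\mathcal T_{\le j}}F_t(s_{t+1})$. Therefore

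$$\Psi_j\le\mathbb E\sum_{t\in\mathcal T_{\le j}}d_t+2SH.\tag{17}$$

We apply (9) at each level $i\le j$ and bound its terms as follows.

- **Segments.** For $i<J$, we have $K_i\le S\bar K_i$. A level-$J$ segment starts only at $t=1$ or after a reset, so $\mathbb EK_J\le1+T/(2H)\le2S\bar K_J$. Thus, for every $i$,
$$H\,\mathbb EK_i/m_i\le4LSn,\qquad\xi_i\,\mathbb EK_i\le4L^2SRB_i.$$
- **Initial errors.** We have $B_iR/w_i=nm_i/H$. Hence $B_iR\,\mathbb EX_i/w_i$ is at most $2SnH$ for $i=1$, because $X_1\le SH$. For $i>1$ it is at most $4\Psi_{i-1}/L$, by (16).
- **The terms in $Y_i$.** By (16), these total at most $CL\rho H\Psi_j$. By (1), this is at most $\Psi_j/2$ when $C_0$ is large enough.

Put $\kappa_j=L^2SRB_j+SnH$. The $B_i$ double from level to level, so (17) gives

$$\Psi_j\le C_1\Big(\kappa_j+\frac1L\sum_{i<j}\Psi_i\Big)$$

for an absolute constant $C_1$. By (2), we may take $C_0$ large enough that $2C_1J\le L$. Induction on $j$ then yields $\Psi_j\le2C_1\kappa_j$.

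If $J=1$, then $B_J\le2H$ and $\kappa_J\le2SnH$. Otherwise $Snm_J<4T$, so $B_J\le2\sqrt{HT/(Sn)}$. Since $\mathbb E\sum_{t\le\bar T}\Delta_t\le\Psi_J$, the first claim follows.

For the second claim, substitute the same estimates into (8):

$$\mathbb EN_j\le C\Big(LSn+\frac{H\kappa_j}{B_j}\Big)\le CSn\big(L+2^{1-j}H\big).$$

The last inequality uses $L^2RH\le n$ and $B_j\ge2^{j-1}H$. Summing over $j\le J\le L$ finishes the proof. ∎
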